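# Cooperating Global Constraints and Incidence Clique-Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which hypergraphs guarantee that a constraint problem with implicitly represented global constraints can be solved efficiently. For *cooperating* catalogues of constraints, Cohen, Jeavons, Thorstensen and Živný gave a sufficient condition: bounded treewidth after merging the variables that occur in the same scopes. We take cooperation in the form their proof uses, which agrees with their printed definition for catalogues closed under renaming of variables.

We show that a strictly weaker condition suffices, namely bounded clique-width of the incidence graph. Under this condition one can also count solutions and minimise a sum of unary costs in polynomial time, over any finite union of cooperating catalogues. Conversely, one fixed cooperating catalogue is W[1]-hard on every recursively enumerable class of unbounded incidence clique-width. Assuming FPT ≠ W[1], this determines exactly which recursively enumerable classes of hypergraphs are tractable for all cooperating catalogues.

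## 1 Introduction

Constraint solvers offer their users a range of *global constraints*, each given by a short description and a dedicated algorithm. Such a constraint may allow exponentially many assignments. As a result, structural conditions such as acyclicity, which make problems with explicit tables easy, need not help when several global constraints overlap.

Cohen, Jeavons, Thorstensen and Živný [4] addressed this by restricting both the constraints and the structure. They require the constraints to *cooperate*: on their common variables, any set of them distinguishes only polynomially many kinds of assignment, and representatives of these kinds can be found efficiently. Their main theorem gives tractability when a measure called twDD is bounded. They ask which other restrictions are sufficient.

The following problems have a simple structure that twDD does not capture.

**Example 1.** Take Boolean variables $x_1,\dots,x_n$ and the following scopes:

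- every prefix $\{x_1,\dots,x_i\}$;
- every suffix $\{x_i,\dots,x_n\}$;
- every pair $\{x_i,x_{i+1}\}$.

Each scope carries one or more constraints. Each constraint is either a clause or a cardinality constraint, which requires the number of ones to lie in a given set.

Here twDD is $n-1$. The incidence treewidth is also unbounded, since the incidence graphs contain arbitrarily large complete bipartite subgraphs. Our results will show that this family is tractable.

Other work on implicit constraints makes different assumptions. Chen and Grohe [3] classify the tractable structures for two particular succinct representations. Thorstensen [19] lifts structural results for tables to instances with few partial solutions on the intersections of scopes, a condition that long overlapping clauses can violate. De Colnet, Szeider and Zhang [6] count solutions at bounded incidence treewidth when each constraint has boundedly many subfunctions on every set of variables.

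The closest algorithmic result is that of Slivovsky and Szeider [18], who count the models of CNF formulas of bounded incidence clique-width in polynomial time. For clauses, further tractable classes are known, including the β-acyclic formulas [1, 17].

We prove that bounded incidence clique-width suffices for every cooperating catalogue, and for a wider family of catalogues that is closed under finite unions (Theorem 1). We then prove that, if FPT ≠ W[1], no recursively enumerable class of unbounded incidence clique-width is tractable for all cooperating catalogues (Theorem 4). The definition of cooperation in [4] needs a small correction for catalogues that are not closed under renaming, and Section 4 explains it.

Our algorithm rests on a bound for the rank of the solution set across each cut of a decomposition. To obtain the bound we group constraints by their trace on the cut, as in [18]. We then add the constraints one at a time, compressing by linear algebra after each step. This product-and-compress technique is known from bottom-up compilation and tree tensor networks [2, 5, 9], and we give a self-contained version that stores only assignments.

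The lower bound follows the excluded-grid strategy of Grohe, Schwentick and Segoufin [11]. We exhibit cooperating constraints that can simulate minors of binary matroids, and apply the grid theorem of Geelen, Gerards and Whittle [8].

## 2 Global Constraints and Constraint Problems

We work in the framework of [4].

**Definition 1 (Assignments).** Every variable $v$ has a finite non-empty domain $D(v)$. For a set $X$ of variables, $\mathsf{Asg}(X)$ is the set of maps that give each $v\in X$ a value in $D(v)$. The empty set has exactly one assignment. The union of assignments $a,b$ of disjoint sets is written $a\oplus b$. For sets of assignments we put $R\oplus R'=\{a\oplus b: a\in R,\ b\in R'\}$.

**Definition 2 (Constraints and catalogues).** A *global constraint* $c$ is given by a description, which specifies a scope $\mathsf{vars}(c)$ and determines which assignments of that scope satisfy $c$. A *catalogue* is a set of global constraints for which satisfaction can be tested in polynomial time, given the description and the assignment.

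**Example 2.** A *table constraint* lists its allowed assignments, and a *negative constraint* lists its forbidden ones. A clause is thus a negative constraint. A *counting constraint* is one whose satisfaction depends only on how often each value is used.

**Definition 3 (Instances).** An *instance* $P=\langle V,C\rangle$ consists of a finite set $V$ of variables and a finite set $C$ of constraints with scopes contained in $V$. A *solution* is an assignment of $V$ that satisfies all of $C$.

The size $\|P\|$ counts the variables, their explicitly listed domains and the descriptions. For a set $S$ of constraints, $\|S\|$ is the size of the instance formed by $S$ and the variables in its scopes.

## 3 Restricted Classes of Constraint Problems

The *hypergraph* of $\langle V,C\rangle$ is $\langle V,H\rangle$, where $H$ is the set of scopes. Several constraints may share a scope. All classes of hypergraphs are taken to be closed under isomorphism.

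**Definition 4 (Restricted classes).** $\mathsf{CSP}(\mathcal H,\mathcal C)$ consists of the instances with hypergraph in $\mathcal H$ and constraints in the catalogue $\mathcal C$. It is *tractable* if some algorithm decides in polynomial time whether a given instance from this class has a solution.

The measure $\mathsf{twDD}(G)$ of [4] is the treewidth of the hypergraph $G^{**}$ obtained from $G$ by merging vertices that lie in exactly the same hyperedges. We will use a different measure.

**Definition 5 (Incidence rank-width).** Let $G=\langle V,H\rangle$, let $I$ be its $V\times H$ incidence matrix over $\mathbb F_2$, and let $E$ be the disjoint union of $V$ and $H$. For $A\subseteq E$ put $\bar A=E-A$ and

$$\rho(A)=\operatorname{rank} I[V\cap A,\,H\cap\bar A]+\operatorname{rank} I[V\cap \bar A,\,H\cap A].$$

A *layout* is a tree with leaf set $E$ whose internal nodes have degree three. Deleting an edge of the tree splits $E$ into two sets, called *sides*. The *width* of the layout is the largest value of $\rho$ on a side. The *incidence rank-width* $\mathsf{irw}(G)$ is the least width of a layout, or $0$ if $|E|\le1$. For a class, $\mathsf{irw}(\mathcal H)$ is the supremum over its members.

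The complement of a side is a side. A side with more than one element is the disjoint union of two smaller sides, which we call its *parts*. There are $O(|E|)$ sides.

The number $\mathsf{irw}(G)$ is the usual rank-width of the bipartite incidence graph of $G$. We use three known facts about the rank-width $\mathsf{rw}$, clique-width $\mathsf{cw}$ and treewidth $\mathsf{tw}$ of a graph.

- **(F1)** $\mathsf{rw}\le\mathsf{cw}\le 2^{\mathsf{rw}+1}-1$ [16]. So a class has bounded incidence rank-width exactly when it has bounded incidence clique-width.
- **(F2)** $\mathsf{rw}\le\mathsf{tw}+1$ [15].
- **(F3)** For fixed $w$, a layout of width at most $w$ can be found in cubic time whenever one exists [12].

**Lemma 1.** *Every hypergraph $G$ satisfies $\mathsf{irw}(G)\le\mathsf{twDD}(G)+2$.*

*Proof.* Take a tree decomposition of $G^{**}$ of width $k=\mathsf{twDD}(G)$. For each hyperedge $h$, choose a bag containing its vertices and attach a new bag consisting of those vertices and the element $h$. This gives a tree decomposition of the incidence graph of width at most $k+1$. By (F2), $\mathsf{irw}(G^{**})\le k+2$.

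Now restore the merged vertices one at a time. To add a copy $v'$ of $v$, replace the leaf $v$ by a node with the two leaves $v,v'$. Each old cut gains only a repeated row, and the two new cuts have $\rho\le1$. ∎

**Example 3.** The hypergraphs of Example 1 have $\mathsf{irw}\le4$. To see this, list $x_1,\dots,x_n$ in order. Immediately after $x_i$, insert the prefix ending at $x_i$ and the suffix and pair starting at $x_i$, omitting sets already listed. There is a layout whose sides are the singletons, the proper initial segments of this list, and their complements.

Let $A$ be an initial segment with last variable $x_i$. A hyperedge outside $A$ meets $V\cap A$ in $\emptyset$, $\{x_i\}$ or all of $V\cap A$. A hyperedge in $A$ meets $V-A$ in $\emptyset$, $\{x_{i+1}\}$ or all of $V-A$. Hence $\rho(A)\le2+2$.

On the other hand, $V$ is a hyperedge and no two vertices can be merged, so $\mathsf{twDD}=n-1$. Bounded $\mathsf{irw}$ is therefore a strictly weaker condition than bounded twDD.

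## 4 Cooperating and Weakly Cooperating Catalogues

For a finite non-empty set $S$ of constraints, let $\mathsf{iv}(S)$ be the intersection of their scopes and $\mathsf{vars}(S)$ the union.

**Definition 6 (Extension equivalence [4]).** Let $X\subseteq\mathsf{iv}(S)$. The *extensions* of $a\in\mathsf{Asg}(X)$ are the assignments $b$ of $\mathsf{vars}(S)-X$ such that $a\oplus b$ satisfies all of $S$. Two assignments of $X$ are related by $\mathsf{equiv}[S,X]$ if they have the same extensions.

**Definition 7 (Cooperating catalogue).** A catalogue $\mathcal C$ is *cooperating* if, given a finite non-empty $S\subseteq\mathcal C$ and a set $X\subseteq\mathsf{iv}(S)$, one can compute in time polynomial in $\|S\|$ a set of assignments that meets every class of $\mathsf{equiv}[S,X]$.

The main theorem of [4], Theorem 4 there, states that $\mathsf{CSP}(\mathcal H,\mathcal C)$ is tractable when $\mathcal C$ is cooperating and $\mathcal H$ has bounded twDD.

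Definition 14 of [4] imposes the above requirement only for $X=\mathsf{iv}(S)$; call this the *printed condition*. The proof of Theorem 3 of [4], however, applies it to sets that may be proper subsets of $\mathsf{iv}(S)$. The difference disappears for catalogues that are *closed under renaming*. This means that injectively replacing variables by others with the same domains gives another member of the catalogue, whose description is computable in polynomial time. For other catalogues some correction is necessary, unless P = NP.

**Proposition 1.**

*(a) A catalogue that is closed under renaming and satisfies the printed condition is cooperating.*

*(b) Some catalogue satisfying the printed condition gives an NP-hard problem on hypergraphs with $\mathsf{twDD}=1$.*

*Proof.* (a) Given $S$ and $X$, let $S'$ be a copy of $S$ in which the variables outside $X$ are replaced by fresh ones. Then $\mathsf{iv}(S\cup S')=X$. If an assignment of $X$ has extension set $T$ for $S$, then its extension set for $S\cup S'$ is a copy of $T\times T$, which determines $T$. So $\mathsf{equiv}[S\cup S',X]=\mathsf{equiv}[S,X]$, and the printed condition for $S\cup S'$ supplies the representatives.

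(b) Give each CNF formula $\varphi$ its own private Boolean variables, together with two further private variables $x,y$. Let the catalogue contain, for each $\varphi$, the constraint $c_\varphi=x\wedge(\neg y\vee\varphi)$ and the unary constraint $y=1$.

If $S=\{c_\varphi\}$, the two classes on $\mathsf{iv}(S)$ are represented by any assignment with $x=0$ and any assignment with $x=1,y=0$. Every other $S$ has $|\mathsf{iv}(S)|\le1$. Hence the printed condition holds. The two constraints associated with $\varphi$ form an instance with $\mathsf{twDD}=1$, which has a solution exactly when $\varphi$ is satisfiable. ∎

Our algorithm needs less than Definition 7, because it computes representatives only for single constraints.

**Definition 8 (Weakly cooperating catalogue).** A catalogue $\mathcal C$ is *weakly cooperating* if the following hold.

- **(W1)** There is a polynomial $p$ such that $\mathsf{equiv}[S,X]$ has at most $p(\|S\|)$ classes, for all finite non-empty $S\subseteq\mathcal C$ and all $X\subseteq\mathsf{iv}(S)$.
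- **(W2)** Given $c\in\mathcal C$ and $X\subseteq\mathsf{vars}(c)$, a set meeting every class of $\mathsf{equiv}[\{c\},X]$ can be computed in polynomial time.

Every cooperating catalogue is weakly cooperating. We take $p$ to be non-decreasing and at least $1$.

**Lemma 2.** *A finite union of weakly cooperating catalogues is weakly cooperating.*

*Proof.* Partition $S$ into non-empty sets $S_i$, at most one for each catalogue. If $X\subseteq\mathsf{iv}(S)$ then $X\subseteq\mathsf{iv}(S_i)$, and assignments that are equivalent for every $S_i$ are equivalent for $S$. So the product of the polynomials gives (W1). For (W2), run each catalogue's algorithm up to its polynomial time bound, and keep all outputs that are assignments of $X$. ∎

**Example 4.** Table and negative constraints are weakly cooperating. If the constraints of $S$ list $m$ assignments in total, then all assignments of $X$ other than the restrictions of these are equivalent. The restrictions, together with the first $m+1$ assignments of $X$ (or all of them, if there are fewer), meet every class.

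Counting constraints with at most $d$ values each, for fixed $d$, are also weakly cooperating. Assignments of $X$ with the same vector of multiplicities are equivalent, and there are at most $(|X|+1)^d$ such vectors. To find representatives, add the variables one at a time and keep one assignment for each vector reached.

By Lemma 2, these three kinds of constraint can be mixed freely (compare [4, Theorem 2]).

The next catalogue will be used for the lower bound.

**Definition 9 (Sum constraints).** A *sum constraint* is described by a scope, an integer $t\ge1$ and a set $L\subseteq\mathbb F_2^t$, written as a string of $2^t$ bits. Its variables have domains contained in $\mathbb F_2^t$, and it is satisfied when the sum of their values lies in $L$. The catalogue of all sum constraints is denoted by $\Sigma$.

**Lemma 3.** *The catalogue $\Sigma$ is cooperating and closed under renaming.*

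*Proof.* Closure under renaming is clear, and the case $X=\emptyset$ of Definition 7 is trivial. If $\emptyset\ne X\subseteq\mathsf{iv}(S)$, then the constraints of $S$ share a variable and so have the same $t$. Assignments of $X$ with the same sum are equivalent. Add the variables of $X$ one at a time, keeping one assignment for each sum reached. At most $2^t\le\|S\|$ assignments are kept at each step. ∎

## 5 Polynomial-time Algorithms

Throughout this section, $P=\langle V,C\rangle$ is an instance of size $N$ over a fixed weakly cooperating catalogue. We assume that its hypergraph has $|E|\ge2$, the other cases being trivial, and that a layout of width at most $w$ is given. Put

$$q=p(N)^{2^w}.$$

For a side $A$, let $V_A=V\cap A$. For $S\subseteq C$, let $f_S:\mathsf{Asg}(V)\to\{0,1\}$ indicate the assignments that satisfy all of $S$.

**Definition 10 (Cut matrix).** For a function $f$ on $\mathsf{Asg}(V)$ and a side $A$, the matrix $M_A(f)$ has rows indexed by $a\in\mathsf{Asg}(V_A)$, columns indexed by $b\in\mathsf{Asg}(V_{\bar A})$, and entries $f(a\oplus b)$.

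Thus $M_{\bar A}(f)$ is the transpose of $M_A(f)$. Ranks and spans for these matrices are taken over $\mathbb Q$.

**Lemma 4.** *Let $A$ be a side and let $S\subseteq C$.*

*(a) If the scope of every member of $S$, regarded as an element of $E$, belongs to $\bar A$, then $M_A(f_S)$ has at most $q$ distinct rows.*

*(b) In all cases, $M_A(f_S)$ has rank at most $q^2$.*

*Proof.* (a) Call $\mathsf{vars}(c)\cap V_A$ the *trace* of $c\in S$. The characteristic vectors of the traces are columns of $I[V_A,H\cap\bar A]$, which has rank at most $w$ over $\mathbb F_2$. So there are at most $2^w$ traces.

Let $S_X$ consist of the members of $S$ with trace $X$. Then $X\subseteq\mathsf{iv}(S_X)$, and all other variables of $S_X$ lie in $V_{\bar A}$. Hence row $a$ of $M_A(f_{S_X})$ is determined by the class of $a|_X$ in $\mathsf{equiv}[S_X,X]$. By (W1), this matrix has at most $p(N)$ distinct rows. The matrix $M_A(f_S)$ is the entrywise product of at most $2^w$ such matrices.

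(b) Split $S$ into the constraints $S'$ whose scope belongs to $\bar A$ and the remaining constraints $S''$. By (a), both $M_A(f_{S'})$ and $M_{\bar A}(f_{S''})$ have rank at most $q$. So $M_A(f_{S'})$ and $M_A(f_{S''})$ are each a sum of at most $q$ matrices of rank one. Their entrywise product is then a sum of at most $q^2$ matrices of rank at most one. ∎

Cut matrices are exponentially large, so we access them through small sets of rows and columns.

**Definition 11 (Frame).** A *frame* for $f$ gives, for every side $A$, a set $R_A\subseteq\mathsf{Asg}(V_A)$ whose rows span the row space of $M_A(f)$. It is *reduced* if each $R_A$ indexes a basis of that space.

In a frame, $R_{\bar A}$ indexes a spanning set of columns of $M_A(f)$. We will repeatedly use the following elementary fact.

> **(∗)** A linear relation between rows of a matrix holds if and only if it holds on a spanning set of columns.

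Given spanning sets of rows and of columns, we can therefore extract a row basis by Gaussian elimination on the submatrix they index.

**Lemma 5.** *Let $f=f_S$ and $g=f_{S'}$, where $S,S'\subseteq C$. From frames $(R_A)$ for $f$ and $(R'_A)$ for $g$, a reduced frame for $fg$ can be computed in time polynomial in $N$ and the sizes of the two frames.*

*Proof.* For each side $A$, define a matrix $W_A$ with rows $a\in\mathsf{Asg}(V_A)$, columns $(b,b')\in\mathsf{Asg}(V_{\bar A})^2$, and entries

$$W_A(a;b,b')=f(a\oplus b)\,g(a\oplus b').$$

Column $b$ of $M_A(f)$ is a linear combination of the columns in $R_{\bar A}$, and column $b'$ of $M_A(g)$ is a linear combination of those in $R'_{\bar A}$. Multiplying these two expressions shows that $R_{\bar A}\times R'_{\bar A}$ indexes a spanning set of columns of $W_A$. In particular, $W_A$ has rank at most $|R_{\bar A}|\,|R'_{\bar A}|$.

We compute a row basis $Q_A$ of $W_A$ by induction on $|A|$. If $|A|=1$, we list all of $\mathsf{Asg}(V_A)$ and apply (∗).

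Otherwise let $A_1,A_2$ be the parts of $A$. We claim that $Q_{A_1}\oplus Q_{A_2}$ spans the rows of $W_A$. Consider a row $a_1\oplus a_2$, and write row $a_1$ of $W_{A_1}$ as a combination of the rows $r\in Q_{A_1}$, with coefficients $\alpha_r$. Reading this identity in column $(a_2\oplus b,\,a_2\oplus b')$ gives

$$W_A(a_1\oplus a_2;b,b')=\sum_{r\in Q_{A_1}}\alpha_r\,W_A(r\oplus a_2;b,b')\qquad\text{for all }b,b'.$$

The same argument for $A_2$ expresses each row $r\oplus a_2$ in terms of the rows $r\oplus s$ with $s\in Q_{A_2}$. This proves the claim, and (∗) lets us extract $Q_A$.

Finally, $M_A(fg)$ consists of the columns $(b,b)$ of $W_A$, so $(Q_A)$ is a frame for $fg$. Applying (∗) to the submatrices $M_A(fg)[Q_A,Q_{\bar A}]$ makes it reduced. Every elimination is performed on a 0/1 matrix of polynomial size, whose entries are found by evaluating constraints. ∎

**Lemma 6.** *For any $S\subseteq C$, a reduced frame for $f_S$ can be computed in time polynomial in $N$ and $q$.*

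*Proof.* For $f_\emptyset=1$, take one arbitrary assignment for each side. For a single constraint $c$ and a side $A$, apply (W2) to $X=\mathsf{vars}(c)\cap V_A$, and extend each resulting assignment arbitrarily to $V_A$. These assignments give every distinct row of $M_A(f_{\{c\}})$, so they form a frame for $f_{\{c\}}$.

Now multiply in the members of $S$ one at a time, using Lemma 5. After each step we hold a reduced frame for $f_{S'}$ for some $S'\subseteq S$. By Lemma 4(b), each of its sets has at most $q^2$ members. ∎

The instance has a solution exactly when the sets in a reduced frame for $f_C$ are non-empty. The same frame also allows us to count.

**Lemma 7.** *The number of solutions of $P$ can be computed in time polynomial in $N$ and $q$.*

*Proof.* Let $(R_A)$ be a reduced frame for $f=f_C$. We may assume $f\neq0$. For each side $A$, the sum of all rows of $M_A(f)$ has a unique expansion in the basis $R_A$:

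$$\sigma_A(b):=\sum_{a\in\mathsf{Asg}(V_A)}f(a\oplus b)=\sum_{r\in R_A}\lambda^A_r\,f(r\oplus b)\qquad\text{for all }b\in\mathsf{Asg}(V_{\bar A}).\tag{1}$$

The matrix $M_A(f)[R_A,R_{\bar A}]$ is square, and it is non-singular by (∗). So $\lambda^A$ can be found from the values $\sigma_A(b)$ with $b\in R_{\bar A}$. These values are integers between $0$ and $2^N$, and hence $\lambda^A$ has polynomial bit length by Cramer's rule.

If $|A|=1$, we compute these values directly. If $A$ has parts $A_1,A_2$, then applying (1) to each part in turn gives

$$\sigma_A(b)=\sum_{r\in R_{A_1}}\sum_{s\in R_{A_2}}\lambda^{A_1}_r\lambda^{A_2}_s\,f(r\oplus s\oplus b).$$

So all the vectors $\lambda^A$ can be computed by induction. For any side $A$, two more applications of (1) show that the number of solutions is

$$\sum_{r\in R_A}\sum_{s\in R_{\bar A}}\lambda^A_r\lambda^{\bar A}_s\,f(r\oplus s).\qquad∎$$

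Now suppose that each pair of a variable and a value has a rational cost, written in binary and counted in $N$. The cost of an assignment is the sum of these *unary costs*.

**Lemma 8.** *If $P$ has a solution, one of minimum cost can be found in time polynomial in $N$ and $q$.*

*Proof.* For a side $A$, let $g_A=f_S$, where $S$ consists of the constraints whose scope belongs to $\bar A$. Then $f_C=g_A\,g_{\bar A}$. Write $a\sim_A a'$ if rows $a$ and $a'$ of $M_A(g_A)$ are equal. By Lemma 6 and (∗), we can test equality of rows of $M_B(g_A)$ for any two sides $A,B$.

We first compute a set $T_A$ with one member from each class of $\sim_A$. For each side $B\subseteq A$, the matrix $M_B(g_A)$ has at most $q$ distinct rows by Lemma 4(a). We find one assignment for each of these rows by induction on $|B|$. If $|B|=1$, we list all assignments and discard repeated rows. Otherwise we combine the representatives for the two parts of $B$ and discard repeated rows. No row is missed, because replacing the assignment of one part by its representative never changes the value of $g_A$. The case $B=A$ gives $T_A$.

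Call $U\subseteq\mathsf{Asg}(V_A)$ *safe* if, for every solution $a\oplus y$ with $a\in\mathsf{Asg}(V_A)$, there is $a'\in U$ such that $a'\oplus y$ is a solution of no greater cost. We construct safe sets $U_A$ of size at most $q^2$, by induction on $|A|$.

We begin with a safe set of *candidates*. If $|A|=1$ this is $\mathsf{Asg}(V_A)$. Otherwise it is $U_{A_1}\oplus U_{A_2}$, which is safe because the assignments of the two parts can be replaced in turn. For each class of $\sim_A$ and each $b\in T_{\bar A}$, retain a cheapest candidate $a'$ in that class with $g_{\bar A}(a'\oplus b)=1$, if there is one. Let $U_A$ be the set of retained candidates.

To see that $U_A$ is safe, it is enough to consider a solution $a\oplus y$ in which $a$ is a candidate. Choose $b\in T_{\bar A}$ with $b\sim_{\bar A}y$. Then $g_{\bar A}(a\oplus b)=1$, so some $a'\sim_A a$ of no greater cost was retained for $b$. We have

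$$g_A(a'\oplus y)=g_A(a\oplus y)=1\qquad\text{and}\qquad g_{\bar A}(a'\oplus y)=g_{\bar A}(a'\oplus b)=1,$$

so $a'\oplus y$ is a solution.

Finally, for any side $A$, the set $U_A\oplus U_{\bar A}$ contains a solution of minimum cost. We find it by inspecting all members. ∎

**Theorem 1.** *Let $\mathcal C$ be a weakly cooperating catalogue, for example a finite union of cooperating catalogues, and let $\mathsf{irw}(\mathcal H)<\infty$. For instances of $\mathsf{CSP}(\mathcal H,\mathcal C)$, one can in polynomial time decide whether a solution exists, count the solutions, and find a solution of minimum total unary cost if there is one. Given a layout of width $w$, the time is $N^{O(2^w)}$, where the implied constant depends only on $\mathcal C$.*

*Proof.* Finite unions are covered by Lemma 2. Find a layout by (F3), and apply Lemmas 7 and 8. ∎

By Lemma 1, this contains the main theorem of [4], with cooperation as in Definition 7. By Examples 3 and 4 it also covers Example 1, which has unbounded twDD.

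## 6 Reductions from Clique

We now show that sum constraints are hard on every recursively enumerable class that Theorem 1 does not cover. We reduce from the problem of deciding whether a simple graph has a clique of size $k$, which is W[1]-complete with parameter $k$ [7].

The first step is a version of the grid tiling construction [13]. We encode the tiles by a greedy code of Gilbert–Varshamov type, so that only sums along edges need to be constrained. The $k\times k$ *grid* has point set $[k]^2$, with edges between points at distance one.

**Lemma 9.** *Given a graph $F$ on $[n]$ and $k\ge2$, one can compute in time polynomial in $n$ and $k$ an integer $t$, with $2^t$ polynomially bounded, and a list $L_e\subseteq\mathbb F_2^t$ for each edge $e$ of the $k\times k$ grid, with the following property. The graph $F$ has a $k$-clique if and only if some map $\pi:[k]^2\to\mathbb F_2^t$ satisfies*

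$$\pi(z)+\pi(z')\in L_{zz'}\qquad\text{for every grid edge }zz'.\tag{2}$$

*Proof.* A *label* at $z=(i,j)$ is a triple $(z,a,b)$ with $a,b\in[n]$, where $a=b$ if $i=j$, and $ab$ is an edge of $F$ if $i\ne j$. Let $m\le k^2n^2$ be the number of labels, and take the least $t$ with $2^t>(m+1)^7$.

Give each label $\ell$ in turn a code $\kappa(\ell)\in\mathbb F_2^t$ that is not a sum of at most seven earlier codes, including the empty sum. This is possible because there are at most $(m+1)^7$ such sums. Then no non-empty set of at most eight labels has codes summing to zero.

Labels at adjacent points in the same row are *compatible* if they have the same $a$. Labels at adjacent points in the same column are compatible if they have the same $b$. Let $L_{zz'}$ consist of the sums $\kappa(\ell)+\kappa(\ell')$ over compatible labels $\ell$ at $z$ and $\ell'$ at $z'$.

If $a_1,\dots,a_k$ is a clique, then $\pi(i,j)=\kappa((i,j),a_i,a_j)$ satisfies (2).

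Conversely, suppose that $\pi$ satisfies (2). For each edge, choose a compatible pair of labels witnessing this. Around a unit square, the four values $\pi(z)+\pi(z')$ sum to zero, and hence so do the codes of the eight chosen labels. Every label therefore occurs an even number of times among these eight. Exactly two of them are at each corner, so those two are equal.

Every point meets both a horizontal and a vertical edge, and any horizontal and vertical edge at a point lie on a common unit square. So all edges at a point choose the same label there. By compatibility, the label at $(i,j)$ has the form $((i,j),a_i,b_j)$. The diagonal gives $a_i=b_i$, and the other points show that $a_ia_j$ is an edge whenever $i\ne j$. ∎

To transfer this problem to a prescribed hypergraph we use a binary matroid.

**Definition 12 (Matroid of a hypergraph).** Let $G=\langle V,H\rangle$. For $v\in V$, let $u_v$ be the corresponding unit vector of $\mathbb F_2^V$. For $h\in H$, let $u_h=\sum_{v\in h}u_v$. The matroid on $E$ represented by these vectors is denoted by $\mathcal M(G)$.

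The *branch-width* of a matroid with rank function $r$ is defined by layouts as in Definition 5, with $r(A)+r(\bar A)-r(E)+1$ in place of $\rho(A)$. In $\mathcal M(G)$, eliminating the unit vectors in $A$ gives

$$r(A)=|V\cap A|+\operatorname{rank}I[V\cap\bar A,\,H\cap A].$$

Since $r(E)=|V|$, it follows that $r(A)+r(\bar A)-r(E)=\rho(A)$. So when $|E|\ge2$, the matroid $\mathcal M(G)$ has branch-width $\mathsf{irw}(G)+1$. This correspondence is due to Oum [14].

**Theorem 2 (Geelen, Gerards and Whittle [8]).** *For every $k$ there is an integer $\omega$ such that every binary matroid of branch-width at least $\omega$ has a minor isomorphic to the cycle matroid of the $k\times k$ grid.*

**Lemma 10.** *Suppose that contracting a set $K$ and deleting a disjoint set $K'$ turns $\mathcal M(G)$ into the cycle matroid of the $k\times k$ grid. Identify $J=E-(K\cup K')$ with the edges of the grid. Given non-empty lists $L_e\subseteq\mathbb F_2^t$ for $e\in J$, one can construct, in time polynomial in $|E|$ and $2^t$, an instance over $\Sigma$ with hypergraph $G$ that has a solution if and only if some $\pi$ satisfies (2).*

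*Proof.* Put $L_e=\{0\}$ for $e\in K$ and $L_e=\mathbb F_2^t$ for $e\in K'$. Give each variable $v$ the domain $L_v$. On each hyperedge $h$, place the sum constraint with set $L_h$. The hypergraph of this instance is exactly $G$.

Maps $\theta:V\to\mathbb F_2^t$ correspond to linear maps $\phi:\mathbb F_2^V\to\mathbb F_2^t$, by $\phi(u_v)=\theta(v)$. Such a map $\theta$ is a solution exactly when $\phi(u_e)\in L_e$ for all $e\in E$.

The conditions for $K'$ always hold. The conditions for $K$ say that $\phi$ factors through the quotient of $\mathbb F_2^V$ by the span of $\{u_e:e\in K\}$. The images $\bar u_e$ in this quotient, for $e\in J$, represent the minor. Since linear maps extend from subspaces, the instance has a solution exactly when some linear map on the span of these images sends each $\bar u_e$ into $L_e$.

The cycle matroid of the grid is also represented by the vectors $u'_{zz'}=\mathbf 1_z+\mathbf 1_{z'}$ in $\mathbb F_2^{[k]^2}$. In any binary representation, a set of elements has vectors summing to zero exactly when it is a disjoint union of circuits. The families $(\bar u_e)_{e\in J}$ and $(u'_e)_{e\in J}$ therefore satisfy the same linear relations, and $\bar u_e\mapsto u'_e$ extends to an isomorphism of their spans.

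So a solution exists exactly when some linear map $\psi:\mathbb F_2^{[k]^2}\to\mathbb F_2^t$ has $\psi(u'_e)\in L_e$ for all $e\in J$. Writing $\pi(z)=\psi(\mathbf 1_z)$ turns this into (2). ∎

**Theorem 3.** *If $\mathcal H$ is recursively enumerable and $\mathsf{irw}(\mathcal H)=\infty$, then $\mathsf{CSP}(\mathcal H,\Sigma)$, parameterised by the number of variables, is W[1]-hard.*

*Proof.* Given $F$ and $k\ge2$, enumerate $\mathcal H$. Test each member $G$, by exhaustive search, for a minor of $\mathcal M(G)$ isomorphic to the cycle matroid of the $k\times k$ grid. By Theorem 2, the search succeeds. Its duration and the size of $G$ are bounded by a computable function of $k$.

Compute the lists of Lemma 9. If they are all non-empty, output the instance of Lemma 10. Otherwise $F$ has no $k$-clique, and we output an instance on $G$ whose constraints all have $L=\emptyset$. This instance has no solution, since $\mathcal M(G)$ has a circuit and so $G$ has a hyperedge.

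The reduction takes time $g(k)\,n^{O(1)}$ for a computable $g$, and the number of variables depends only on $k$. ∎

The domains in Theorem 3 are unbounded, and in general this cannot be avoided. The hypergraphs in which every set of vertices is a hyperedge have unbounded incidence rank-width, yet over a fixed domain exhaustive search on them takes polynomial time.

Boolean variables do suffice when the class is closed under *duplicating vertices*, that is, adding a new vertex to exactly the hyperedges that contain a given one. This operation leaves twDD unchanged.

**Corollary 1.** *Assume FPT ≠ W[1]. There is a cooperating catalogue $\mathcal B$ on Boolean variables such that $\mathsf{CSP}(\mathcal H,\mathcal B)$ is not tractable whenever $\mathcal H$ is recursively enumerable, is closed under duplicating vertices, and has $\mathsf{irw}(\mathcal H)=\infty$.*

*Proof.* Let $\Gamma_{t,m}$ be the commutative monoid $\mathbb F_2^t\times\{0,1,2\}^m$, in which the last $m$ coordinates are counters with addition capped at $2$. Use Boolean variables named $(t,m,i,a)$, where $i\in[m]$ and $a\in\mathbb F_2^t$. The *weight* of this variable is $(a,\mathbf 1_i)\in\Gamma_{t,m}$.

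A constraint of $\mathcal B$ has a scope whose variables share $t$ and $m$, and a subset of $\Gamma_{t,m}$ written as a string of $2^t3^m$ bits. It requires the total weight of the true variables to lie in that subset. The proof of Lemma 3, with total weights in place of sums, shows that $\mathcal B$ is cooperating.

Take an instance produced in Theorem 3, with variables $v_1,\dots,v_m$. Replace $v_i$ by the variables $(t,m,i,a)$ with $a\in D(v_i)$. Replace the constraint on $h$ by one requiring that the first component of the total weight lies in $L_h$ and that counter $i$ equals $1$ for every $v_i\in h$.

The counters force exactly one value to be selected for each $v_i$ that occurs in a scope, so the new instance has a solution exactly when the old one does. Its hypergraph is obtained by duplicating vertices, and so lies in $\mathcal H$. Its size is at most $3^m$ times a polynomial in the old size, and $m$ depends only on $k$. A polynomial-time algorithm for $\mathsf{CSP}(\mathcal H,\mathcal B)$ would therefore put Clique in FPT. ∎

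Combining the two bounds gives the classification.

**Theorem 4.** *Assume FPT ≠ W[1], and let $\mathcal H$ be a recursively enumerable class of hypergraphs. The following are equivalent.*

1. *The incidence graphs of $\mathcal H$ have bounded clique-width.*
2. *For every weakly cooperating catalogue $\mathcal C$, decision, counting and minimisation of unary costs take polynomial time on $\mathsf{CSP}(\mathcal H,\mathcal C)$.*
3. *$\mathsf{CSP}(\mathcal H,\mathcal C)$ is tractable for every cooperating catalogue $\mathcal C$.*
4. *$\mathsf{CSP}(\mathcal H,\Sigma)$ is fixed-parameter tractable in the number of variables.*

*If $\mathcal H$ is closed under duplicating vertices, they are also equivalent to statement 3 restricted to catalogues on Boolean variables.*

*Proof.* By (F1), statement 1 says that $\mathsf{irw}(\mathcal H)<\infty$. So 1 implies 2 by Theorem 1. Statement 2 implies 3 because cooperating catalogues are weakly cooperating. Statement 3 implies 4 by Lemma 3, and 4 implies 1 by Theorem 3. The last assertion follows from Corollary 1. ∎

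By Proposition 1(a) and Lemma 3, the four statements remain equivalent if statement 3 ranges over the catalogues that satisfy the printed condition of [4] and are closed under renaming.

## 7 Summary and Future Work

For cooperating catalogues in the sense of Definition 7, bounded twDD can be replaced by the strictly weaker condition of bounded incidence clique-width. The resulting algorithms also count and optimise, and they need only weak cooperation. This part of the paper uses no complexity assumption.

If FPT ≠ W[1], the structural condition cannot be relaxed further for recursively enumerable classes while still covering all cooperating catalogues. For example, β-acyclic hypergraphs have unbounded incidence clique-width [10], so their tractability for clauses [1] does not extend to all cooperating catalogues.

That example also shows that an individual catalogue may be tractable on more classes than Theorem 4 guarantees. It would be interesting to classify the tractable hypergraphs for particular catalogues, such as Boolean cardinality constraints. We also leave open whether the exponent $O(2^w)$ in Theorem 1 can be made polynomial in $w$.

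## References

1. J. Brault-Baron, F. Capelli, S. Mengel. Understanding model counting for β-acyclic CNF-formulas. STACS 2015.
2. F. Capelli, Y. Choi, S. Mengel, M. Muñoz, G. Van den Broeck. A canonical generalization of OBDD. arXiv:2604.05537, 2026.
3. H. Chen, M. Grohe. Constraint satisfaction with succinctly specified relations. J. Comput. Syst. Sci. 76, 2010.
4. D. A. Cohen, P. G. Jeavons, E. Thorstensen, S. Živný. Tractable combinations of global constraints. CP 2013, LNCS 8124, 230–246. arXiv:1307.2867.
5. A. de Colnet, S. Szeider. Factor rank: a canonical algebraic generalization of tree decision diagrams. arXiv:2611.10842, 2026.
6. A. de Colnet, S. Szeider, T. Zhang. Compilation and fast model counting beyond CNF. IJCAI 2024. arXiv:2502.00434.
7. R. G. Downey, M. R. Fellows. Fixed-parameter tractability and completeness II: on completeness for W[1]. Theor. Comput. Sci. 141, 1995.
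8. J. Geelen, B. Gerards, G. Whittle. Excluding a planar graph from GF(q)-representable matroids. J. Combin. Theory Ser. B 97, 971–998, 2007.
9. F. Geerts, R. Hai, M. Lanzinger, R. Pichler, E. Sallinger, D. Unterberger. Unifying and extending strong simulation of quantum circuits. arXiv:2610.00547, 2026.
10. G. Gottlob, R. Pichler. Hypergraphs in model checking: acyclicity and hypertree-width versus clique-width. SIAM J. Comput. 33, 2004.
11. M. Grohe, T. Schwentick, L. Segoufin. When is the evaluation of conjunctive queries tractable? STOC 2001.
12. P. Hliněný, S. Oum. Finding branch-decompositions and rank-decompositions. SIAM J. Comput. 38, 1012–1032, 2008.
13. D. Marx. On the optimality of planar and geometric approximation schemes. FOCS 2007.
14. S. Oum. Rank-width and vertex-minors. J. Combin. Theory Ser. B 95, 2005.
15. S. Oum. Rank-width is less than or equal to branch-width. J. Graph Theory 57, 2008.
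16. S. Oum, P. Seymour. Approximating clique-width and branch-width. J. Combin. Theory Ser. B 96, 2006.
17. S. H. Sæther, J. A. Telle, M. Vatshelle. Solving #SAT and MaxSAT by dynamic programming. J. Artif. Intell. Res. 54, 2015.
18. F. Slivovsky, S. Szeider. Model counting for formulas of bounded clique-width. ISAAC 2013. arXiv:1409.8464.
19. E. Thorstensen. Structural decompositions for problems with global constraints. Constraints 21, 2016. arXiv:1502.02467.
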